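# A Short Proof of Libura's Inequality for Edge Tolerances of Shortest Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T^0$ be a shortest spanning tree of a finite connected graph with real edge weights, and let $T$ be any spanning tree. Libura's inequality says that the weight of $T$ exceeds that of $T^0$ by at least the sum of the upper tolerances of the edges in $T^0\setminus T$. It also says that the excess is at least the sum of the lower tolerances of the edges in $T\setminus T^0$.

The original proof rests on a theorem that matches these two sets by feasible edge exchanges. We prove the inequality from the definition of tolerance by counting components of forests, without such a matching. Libura's tolerance bounds for shortest Hamiltonian paths and tours follow.

## 1. Introduction

The subject of this paper is a basic inequality of *sensitivity analysis* in combinatorial optimization. The *tolerances* of an edge measure how far its weight can move, with all other weights fixed, before a given optimal solution stops being optimal. They are easy to compute for shortest spanning trees. Libura [7] used these tree tolerances to bound the tolerances of shortest Hamiltonian paths and tours. The central result of [7] is its Theorem 1, which is also Theorem 1 below.

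The proof in [7] quotes a theorem of Kano [6], a weighted form of Brualdi's exchange theorem [1]. It provides a bijection $\psi:T^0\setminus T\to T\setminus T^0$ such that replacing any one edge $r$ by $\psi(r)$ turns $T^0$ into another spanning tree. This theorem carries the difficulty of the proof. Its usual derivations apply Hall's theorem, expand a determinant, or build a sequence of intermediate trees by symmetric exchanges.

We show that the bijection is not needed. A single exchange involves only one edge of $T^0$ and one edge outside it. So we can raise many tree edges by their tolerances at once, or lower many nontree edges at once, and each exchange sees at most one of the changes. It then remains to compare two sorted lists of weights.

Both steps have precedents. The comparison of sorted lists is the classical argument for the greedy algorithm (Rado [8], Gale [3], Edmonds [2]). In auction theory, upper tolerances appear as Vickrey–Clarke–Groves overpayments, and the upper half of the inequality for disjoint trees is a known frugality bound (see Talwar [9]). The fact that simultaneous increases preserve optimality is essentially contained, for bridgeless matroids, in Janson and Sorkin [5, Lemma 3.8]. They prove that lemma by comparing runs of the greedy algorithm, exchanging along circuits and removing ties by continuity. What we offer is the direct argument, which gives both halves of the inequality together and uses none of these results.

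Section 2 fixes the notation. Section 3 contains the proof of the inequality. In section 4 we deduce the bounds of [7] for Hamiltonian paths and tours, and section 5 compares the two proofs.

## 2. Notation and preliminary results

Let $G=(V,E)$ be a connected simple graph with $V=\{1,\dots,n\}$ and real edge weights $c(e)$. Equal and negative weights are allowed. We regard a set $Q\subseteq E$ as a subgraph with vertex set $V$, and write $l(Q)=\sum_{e\in Q}c(e)$.

Let $F^0$ have minimum weight in a family $\mathcal F$ of subgraphs. The *upper* (*lower*) *tolerance* of an edge $e$ is the largest increase (decrease) of $c(e)$ alone after which $F^0$ still has minimum weight. It is $\infty$ if there is no limit. Tolerances are nonnegative. A finite limit is attained, since optimality is expressed by finitely many weak linear inequalities.

For a shortest spanning tree $T^0$, denote the tolerances by $t^+(e)$ and $t^-(e)$. For $q\in E$, let $U(q)$ be the path in $T^0$ between the ends of $q$. In particular, $U(q)=\{q\}$ for $q\in T^0$. Besides the definitions, the proof of Theorem 1 uses two elementary facts:

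- If $q\notin T^0$ and $r\in U(q)$, then $T^0-r+q$ is a spanning tree.
- A forest with $k$ edges has $n-k$ components.

## 3. The inequality for shortest spanning trees and 1-trees

**Theorem 1** (Libura [7]). *For every shortest spanning tree $T^0$ and every spanning tree $T$ of $G$,*

$$l(T)-l(T^0)\ \ge\ \max\Big\{\sum_{r\in T^0\setminus T}t^+(r),\ \sum_{q\in T\setminus T^0}t^-(q)\Big\}.\tag{1}$$

**Proof.** Define new weights $c'$ in one of two ways: either raise every $r\in T^0\setminus T$ by $t^+(r)$, or lower every $q\in T\setminus T^0$ by $t^-(q)$. (Each amount is finite, since a change exceeding $l(T)-l(T^0)$ would make $T$ shorter than $T^0$.) Inequality (1) says that, for both choices, $T^0$ weighs no more than $T$ under $c'$.

For both choices,

$$c'(r)\le c'(q)\qquad\text{whenever } r\in U(q).\tag{2}$$

Indeed, if $q\in T^0$, then $r=q$. Otherwise at most one of $r,q$ was changed. By the definition of tolerance, that change alone leaves $T^0$ no longer than $T^0-r+q$, which is (2).

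List the edges $r_1,\dots,r_{n-1}$ of $T^0$ and $q_1,\dots,q_{n-1}$ of $T$ in nondecreasing order of $c'$. For each $k$, the forest $\{q_1,\dots,q_k\}$ has fewer components than $\{r_1,\dots,r_{k-1}\}$, so some $q_i$ with $i\le k$ joins two components of the latter. Then $U(q_i)$ contains some $r_j$ with $j\ge k$, and (2) gives

$$c'(r_k)\le c'(r_j)\le c'(q_i)\le c'(q_k).$$

Summing over $k$ completes the proof. □

The pairs $(r_k,q_k)$ need not be feasible exchanges, so the proof does not construct the bijection in disguise. For example, let $G$ consist of two triangles sharing vertex 3, with weights

$$c(12)=1,\quad c(23)=4,\quad c(13)=5,\qquad c(34)=2,\quad c(45)=3,\quad c(35)=5.$$

Take $T^0=\{12,23,34,45\}$ and $T=\{13,23,35,45\}$. Lowering gives $c'(13)=4$ and $c'(35)=3$. Then $r_1=12$, whereas $q_1$ lies in the other triangle however ties are broken.

The proof also applies to the bases of any finite matroid, with the rank in place of $n-1$. For $q\notin T^0$, let $U(q)$ be the fundamental circuit of $q$ with $q$ removed. The $k$ independent elements $q_1,\dots,q_k$ cannot all be spanned by $r_1,\dots,r_{k-1}$, and this replaces the count of components.

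In particular, (1) holds for the *1-trees* of Held and Karp [4]. A 1-tree consists of a spanning tree of $G-1$ and two edges at vertex 1. When 1-trees exist, they are the bases of the direct sum of a graphic matroid and a uniform matroid of rank two.

## 4. Tolerance bounds for Hamiltonian paths and tours

For completeness, we now derive the bounds of [7] from Theorem 1.

Let $\mathcal H$ be the family of Hamiltonian paths with ends $1$ and $n$, and assume that it is nonempty. Let $H^o$ be a shortest member, with tolerances $c^+(e)$ and $c^-(e)$. For a *penalty vector* $p\in\mathbf R^n$, put

$$c^p(i,j)=c(i,j)+p(i)+p(j),$$

and let $l^p$ be the corresponding weight of subgraphs. Let $T^p$ be a shortest spanning tree for $c^p$, with tolerances $t_p^+(e)$ and $t_p^-(e)$. Put $\Delta(p)=l^p(H^o)-l^p(T^p)\ge0$. A minimum over the empty set is $\infty$.

Parts (a), (b) and (c) below are Lemma 1, Theorem 2 and Theorem 3 of [7], respectively.

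**Theorem 2.** *For every $p\in\mathbf R^n$ the following hold.*

*(a) If an edge $e$ belongs to both or to neither of $H^o$ and $T^p$, then*

$$c^+(e)\ge t_p^+(e)-\Delta(p),\qquad c^-(e)\ge t_p^-(e)-\Delta(p).$$

*(b) If $H^o=T^p$, then for every $e\in E$,*

$$c^+(e)\ge t_p^+(e)+\min\{t_p^+(u):u\in H^o,\ u\ne e\},$$

$$c^-(e)\ge t_p^-(e)+\min\{t_p^-(u):u\in E\setminus H^o,\ u\ne e\}.$$

*(c) If $e\in H^o\setminus T^p$, then*

$$c^+(e)\ge\min\{t_p^-(q):q\in E\setminus T^p,\ q\ne e\}-\Delta(p).$$

*If $e\in T^p\setminus H^o$, then*

$$c^-(e)\ge\min\{t_p^+(r):r\in T^p,\ r\ne e\}-\Delta(p).$$

**Proof.** Each vertex has the same degree in all members of $\mathcal H$, and this has two consequences. First, $|H\setminus H'|\ge2$ for distinct $H,H'\in\mathcal H$, because replacing one edge by a different edge changes some degree. Second, $l^p-l$ is constant on $\mathcal H$. Theorem 1 for the weights $c^p$ therefore gives, for all $H\in\mathcal H$,

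$$l(H)-l(H^o)+\Delta(p)\ \ge\ \max\Big\{\sum_{r\in T^p\setminus H}t_p^+(r),\ \sum_{q\in H\setminus T^p}t_p^-(q)\Big\}.\tag{3}$$

We may assume that the tolerance to be bounded is finite. Raising $c(e)$ by $\delta>0$ reduces $l(H)-l(H^o)$ exactly when $e\in H^o\setminus H$, and then reduces it by $\delta$. Lowering $c(e)$ does the same exactly when $e\in H\setminus H^o$. Hence the tolerance equals $l(H)-l(H^o)$ for some $H\in\mathcal H$, with $e\in H^o\setminus H$ in the case of $c^+(e)$ and $e\in H\setminus H^o$ in the case of $c^-(e)$. Apply (3) to this $H$. All terms of the sums are nonnegative, so we may discard any of them.

(a) The edge $e$ occurs in the first sum in the case of $c^+(e)$, and in the second sum in the case of $c^-(e)$. Keep only its term.

(b) Here $\Delta(p)=0$, and the sum used in (a) has at least two terms. Keep the term of $e$ and one other.

(c) The edge $e$ belongs to both or to neither of $H$ and $T^p$, so it occurs in neither sum. If $H\ne T^p$, both sums are nonempty. Keep one term of the second sum for $c^+(e)$, and one term of the first for $c^-(e)$.

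If $H=T^p$, then $\Delta(p)=l(H^o)-l(H)\le0$, so $\Delta(p)=0$. Inequality (3) applied to $H^o$ now shows that $t_p^+$ vanishes on $T^p\setminus H^o$ and $t_p^-$ vanishes on $H^o\setminus T^p$. Each of these sets has at least two edges, so the claimed lower bound is $0$. □

Theorem 2 and its proof remain valid for a graph with a Hamiltonian tour, if paths are replaced by tours and spanning trees by 1-trees. Indeed, every tour is a 1-tree, all tours have the same vertex degrees, and (1) holds for 1-trees.

## 5. Conclusions

Theorem 1 has been proved at its original strength, with no assumption of distinct weights, a unique optimum or the absence of bridges.

The proof in [7] invokes the exchange bijection and explicit formulae for tree tolerances. If the bijection is obtained from Hall's theorem, that route has four steps: verify Hall's condition by a rank count, apply Hall's theorem, bound the tolerances on each matched pair, and sum. Our proof applies the rank count only to initial segments of two sorted lists and goes straight to the sum. The matching step disappears, and no sequence of intermediate trees takes its place.

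## References

[1] R. A. Brualdi, "Comments on bases in dependence structures." *Bulletin of the Australian Mathematical Society*, 1, 1969, 161–167.

[2] J. Edmonds, "Matroids and the greedy algorithm." *Mathematical Programming*, 1, 1971, 127–136.

[3] D. Gale, "Optimal assignments in an ordered set: an application of matroid theory." *Journal of Combinatorial Theory*, 4, 1968, 176–180.

[4] M. Held, R. M. Karp, "The traveling-salesman problem and minimum spanning trees." *Operations Research*, 18, 1970, 1138–1162.

[5] S. Janson, G. B. Sorkin, "VCG auction mechanism cost expectations and variances." arXiv:1310.1777, 2013.

[6] M. Kano, "Maximum and k-th maximal spanning trees of a weighted graph." *Combinatorica*, 7, 1987, 205–214.

[7] M. Libura, "Sensitivity analysis for shortest Hamiltonian path and traveling salesman problems." Management Science Research Report MSRR 540, Carnegie Mellon University, 1988.

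[8] R. Rado, "Note on independence functions." *Proceedings of the London Mathematical Society* (3), 7, 1957, 300–320.

[9] K. Talwar, "The price of truth: frugality in truthful mechanisms." *STACS 2003*, Lecture Notes in Computer Science 2607, Springer, 2003.
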